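# Limits of logicDT: superpolynomial lower bounds for greedy trees on any set of conjunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

logicDT searches globally for a set of Boolean conjunctions and grows a greedy decision tree on them. The procedure is known to be consistent. We show that consistency cannot be strengthened to a distribution-free polynomial guarantee, even if the search is replaced by an oracle. For every $k\ge2$ and infinitely many $s$, we construct rule lists of $s$ disjoint two-way interactions, with dependent but pairwise almost uncorrelated predictors. With high probability, every set of conjunctions then yields a tree that is inaccurate or has more than $s^k$ leaves. Inaccurate means a mean squared error of at least $k^{-O(k)}$ for a noise-free outcome in $[0,1]$, or a misclassification rate of at least $1/4$ for a noise-free outcome with $k^{O(k)}$ classes. Hence, more than $s^k$ observations are needed, whereas an optimal tree with conjunction splits needs $O(s\log s)$ for fixed $k$. For binary risk estimation, the bound on the number of leaves holds at all sufficiently large sample sizes. The conjunctions may be of any number and length and may depend on the training data.

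**Keywords** Decision trees · Rule lists · Greedy splitting · Feature construction · Sample complexity · Lower bounds

## 1 Introduction

Outcomes in fields such as genetic epidemiology often depend on combinations of binary predictors. Decision trees describe such combinations in a readable form, but greedy fitting can overlook them. One remedy is to keep the greedy algorithm and to optimize the variables that it receives. logicDT (Lau et al., 2024) takes this approach particularly far. It searches over sets of Boolean conjunctions, called *states*, and scores each state by the greedy tree that it induces.

Lau et al. (2024) prove that logicDT can represent every regression function and that, with an exact search, it is strongly consistent. Their proof uses a VC dimension that is exponential in the number $p$ of predictors. It is natural to ask for more. If the truth is a small tree with conjunction splits, does some state induce a small and accurate tree? Running-time lower bounds cannot answer this, because the search is allowed unlimited time. The known counterexamples to greedy splitting do not answer it either, because a suitable state repairs them.

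In this article, we show that the answer is negative for general predictor distributions. A state determines which splits are available, but it has limited control over the order in which they are used. We construct rule lists for which no state enforces a good enough order at polynomial cost. For noise-free continuous or multi-class outcomes, this gives superpolynomial lower bounds on both the sample size and the model size. For binary outcomes, it gives such a bound on the model size in large samples. The conjunctions that define the target are simply $X_1\wedge X_2,\ X_3\wedge X_4,\dots$, and knowing them does not help.

Section 2 reviews related work. Section 3 states the results and describes the construction. Limitations are discussed in Sect. 4, and Sect. 5 concludes. All proofs are given in the appendices.

## 2 Background and related work

### 2.1 Greedy decision trees

Algorithms such as CART (Breiman et al., 1984) have long been known to fail on parity functions (see, e.g., Kearns & Mansour, 1999). Blanc et al. (2020) prove superpolynomial size lower bounds even for monotone targets. Blanc et al. (2021) use addressing functions to force queries in the wrong order under every balanced product distribution, and our construction shares this aim. Tan et al. (2024) show that greedy trees need exponentially many observations for sparse functions that lack the merged staircase property. Recent positive results concern influence-based splitting under product distributions (Soltani Moakhar et al., 2026) and globally optimal trees (Xu et al., 2026).

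These lower bounds hold for independent predictors, and some are numerically larger than ours. However, they fix the splitting variables in advance. Their targets are small conventional trees, which logicDT can reproduce without any increase in size (Proposition 1).

### 2.2 Searching for splitting variables

Pagallo and Haussler (1990) construct conjunctions as new variables for tree induction. Wrapper methods select variables by running the learner itself (Kohavi & John, 1997), and Ruggieri (2019) gives a complete search over variable subsets for greedy trees. logicDT combines these two ideas.

Conditional hardness results for learning trees (Koch et al., 2023; Vardi, 2026) restrict efficient algorithms, so they do not apply to an unlimited search. We are not aware of an earlier superpolynomial separation between greedy and optimal trees with conjunction splits that holds for all sets of conjunctions simultaneously.

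### 2.3 Tools used in this article

Our targets are decision lists in the sense of Rivest (1987). Their hardest part is a parity of the first true position, as in the ODD-MAX-BIT function (Beigel, 1994). The predictors combine polynomial secret sharing (Shamir, 1979) with a masking of pairs familiar from set disjointness (Razborov, 1992). We read a tree as an ordered list, in the spirit of Blum (1992). Lemma 8 uses random subsampling in the style of Clarkson and Shor (1989).

## 3 Lower bounds for logicDT

### 3.1 Preliminaries

A *term* is a conjunction of predictors and negated predictors. A *logic decision tree* has a term $F_A$ at each inner node $A$. We identify terms and nodes with the sets of inputs that satisfy or reach them. Thus, $A$ has the positive child $A\cap F_A$ and the negative child $A\setminus F_A$. Each leaf holds a constant prediction.

A *rule list* returns the value attached to the first true term in a sequence, or a default value. A list with $s$ terms is a logic decision tree with $s+1$ leaves.

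For a distribution $Q$ of $(\boldsymbol X,Y)$, let $\bar Y_A=\mathbb E_Q[Y\mid \boldsymbol X\in A]$. The *gain* of a term $F$ at a node $A$ is

$$G(A,F)=\sum_{A'\in\{A\cap F,\;A\setminus F\}}Q(A')\,\|\bar Y_{A'}-\bar Y_A\|^2 .$$

For the empirical distribution, this is the reduction in mean squared error, weighted by the share of observations in $A$. If classes are coded as unit vectors, it is the weighted reduction in Gini impurity. For a binary outcome coded as 0 or 1, it is half the latter.

By a *logicDT model* we mean any tree obtained as follows. A finite set of terms (the state) and a value `nodesize` $\ge1$ are chosen. Every split maximizes the empirical gain among those terms of the state that leave at least `nodesize` observations in both children. The state, tie-breaking, stopping, pruning and leaf predictions are arbitrary, and may depend on the data and on the true distribution. This covers every output of the core procedure of Lau et al. (2024), for every cooling schedule and all hyperparameters.

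We use only two properties of these models. First, every leaf contains an observation. Second, a term that is eligible at a descendant of $A$ is also eligible at $A$, so that

$$G(A,F)\le G(A,F_A)\qquad\text{whenever $F$ is used at $A$ or below it.}\tag{1}$$

### 3.2 Sample size and model size of logicDT

**Theorem 1** (Lower bound for all states) *There is an absolute constant $c$ such that, for every integer $k\ge2$, the following holds for infinitely many $s$, including one with $k^4\ln k\le\ln s\le ck^4\ln k$. Let $\varepsilon_k=k^{-ck}$ and $p=2s$.*

*There are a distribution $P$ on $\{0,1\}^p$ and two rule lists $\mu$ and $\kappa$ on the terms $X_1\wedge X_2,\dots,X_{p-1}\wedge X_p$ with the properties below. The list $\mu$ has values in $[0,1]$, the list $\kappa$ has at most $k^{ck}$ classes as values, and any two predictors have absolute correlation at most $s^{-1/(ck^3)}$. Each statement holds with probability at least $1-1/s$ over $n$ independent observations.*

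*(a) (Continuous outcome) Let $|Y-\mu(\boldsymbol X)|\le\varepsilon_k$, and let $n$ be arbitrary. Every logicDT model $T$ with at most $s^k$ leaves satisfies*

$$\mathbb E_P\big[(\mu(\boldsymbol X)-T(\boldsymbol X))^2\big]\ge\varepsilon_k .\tag{2}$$

*(b) (Categorical outcome) Let $Y=\kappa(\boldsymbol X)$, and let $n$ be arbitrary. Every logicDT model $T$ with at most $s^k$ leaves satisfies $P(T(\boldsymbol X)\ne\kappa(\boldsymbol X))\ge1/4$.*

*(c) (Binary outcome) Let $Y\in\{0,1\}$ with $\mathbb P(Y=1\mid\boldsymbol X)=\mu(\boldsymbol X)$, and let $n\ge s^{3k+2}$. Every logicDT model with at most $s^k$ leaves satisfies (2).*

The proof is given in Appendices 1 and 2. A model has at most $n$ leaves. Hence, in (a) and (b), *all* logicDT models fail when $n\le s^k=(p/2)^k$. Fixing $k$, or letting it grow along the particular values of $s$ named in the theorem, gives the following corollary.

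**Corollary 1** (No polynomial guarantee) *Consider noise-free outcomes given by rule lists of two-variable terms, and the worst case over predictor distributions. The following bounds apply to the sample size and to the number of leaves that logicDT needs to succeed with probability $1/2$.*

*(a) For outcomes in $[0,1]$ and each sufficiently small $\varepsilon$, mean squared error below $\varepsilon$ requires $p^{\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))}$ for infinitely many $p$.*

*(b) For outcomes with $p^{o(1)}$ classes, a misclassification rate below $1/4$ requires $p^{\Omega((\log p/\log\log p)^{1/4})}$ for infinitely many $p$. The same bound holds for outcomes in $[0,1]$ and some mean squared error $p^{-o(1)}$.*

### 3.3 Comparison with other trees

The next proposition collects standard consequences of Occam's razor (Blumer et al., 1987). It shows that the noise-free targets of Theorem 1 are easy for other learners. It also shows that no small conventional tree could serve as such a target. The proof is given in Appendix 3.

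**Proposition 1** (Easy cases) *Let $Y=\varphi(\boldsymbol X)$ take at most $V$ values, and let the distribution of $\boldsymbol X$ be arbitrary. Each of the following bounds on the probability of a wrong prediction holds with probability at least $1-\delta$.*

*(a) Let $\varphi$ be a rule list of $s$ two-variable terms. A tree that minimizes the training error among trees with at most $s+1$ leaves and two-variable terms achieves $O((s\log(pV)+\log(1/\delta))/n)$. The polynomial-time algorithm of Rivest (1987) achieves the same bound with $p^2$ in place of $s$.*

*(b) Let $\varphi$ be a conventional decision tree with $\ell$ leaves. The state consisting of these leaves induces a logicDT model with at most $\ell$ leaves that achieves $O((\ell\log(\ell V)+\log(1/\delta))/n)$.*

### 3.4 The data-generating model

Set $r=2k+1$, $B=64r^5$ and $\gamma=(2B)^{-r}$. Let $b\ge32\gamma^{-2}$ be any power of two, and define

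$$D=B^r,\quad M=b^{10r+1},\quad N=MD,\quad \Phi=b^{11r^2},\quad S=b^{22r^3},\quad s=N\Phi^rS .$$

Let $\mathbb F$ be the field with $\Phi$ elements. We identify the *positions* $0,\dots,N-1$ with distinct elements of $\mathbb F$.

**The rule lists.** The $s$ *rules* are the triples $j=(a,z,u)$ consisting of a position $a$, a vector $z\in\mathbb F^r$ and a number $u\in\{1,\dots,S\}$. Each rule has its own pair of predictors and is *true* if both equal one. The rules are listed by increasing position. Write a position as

$$a=iD+\sum_{l=1}^r d_lB^{l-1},\qquad 0\le i<M,\quad 0\le d_l<B .$$

If the first true rule at $\boldsymbol x$ has position $a$, we call $d_1,\dots,d_r$ the *digits* of $\boldsymbol x$ and set

$$\mu(\boldsymbol x)=\sum_{l=1}^r 2d_l(2B)^{-l}+(i\bmod 2)\,\gamma,\qquad \kappa(\boldsymbol x)=a\bmod 2D .\tag{3}$$

Both default values are zero.

**The predictors.** Let $\mathcal P_l$ be the set of polynomials over $\mathbb F$ of degree less than $l$. Fix functions $h_l:\mathcal P_l\to\{0,\dots,B-1\}$ as provided by Lemma 1. A *seed* consists of the following independent variables:

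- uniformly distributed polynomials $f_l\in\mathcal P_l$ for $l=1,\dots,r$,
- a uniformly distributed *tag* $u_a\in\{1,\dots,S\}$ for each position $a$,
- a *mask* $\omega_j$ for each rule $j$, equal to $(1,0)$ or $(0,1)$ with probability $1/b$ each, and to $(0,0)$ otherwise.

The seed selects one rule at each position. Let

$$Z_a=\big\{\big(a',(f_1(a'),\dots,f_r(a')),u_{a'}\big): a\le a'<N\big\}$$

be the selected rules from position $a$ onwards. For a set $H$ of rules, let $\boldsymbol X(H)$ be the input whose $j$th pair is $(1,1)$ for $j\in H$ and $\omega_j$ otherwise. Put

$$v=\sum_{l=1}^r h_l(f_l)B^{l-1},\qquad \boldsymbol x_i=\boldsymbol X(Z_{iD+v})\quad(0\le i<M).$$

We call $\boldsymbol x_0,\dots,\boldsymbol x_{M-1}$ the *chain* of the seed, and we call $\boldsymbol x_{2i}$ and $\boldsymbol x_{2i+1}$ *twins*. The distribution $P$ is the law of $\boldsymbol x_i$ for a random seed and an independent, uniformly distributed index $i$.

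All points of a chain have the digits $d_l=h_l(f_l)$. By polynomial interpolation,

$$\text{on the support of $P$, any $l\le r$ true rules determine $d_1,\dots,d_l$.}\tag{4}$$

### 3.5 Core idea of the proof

Twins have different outcomes, so an accurate tree must cut a typical chain into many pieces. By (4), a term that contains a new rule fixes one more digit. Except for one value of this digit, its mean is then far from the node mean, and its gain is comparable to its probability. Late rules are true more often than early ones, so greedy splitting prefers the wrong end of the list.

A state can counteract this by attaching mask literals to late rules, but this fragments the tree. To cover all such strategies, we stop the tree at a geometric sequence of gain thresholds. Between two thresholds, a typical piece of a chain is divided into at most $b^9$ pieces. All but one of them require a new rule, and each rule reduces the probability bound for a leaf by a factor $S$. A tree with $s^k$ leaves can therefore afford fewer than $r$ such steps along a typical path. This leaves far fewer than $M$ pieces.

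## 4 Discussion

The obstacle in Theorem 1 is the greedy second stage of logicDT. A longer search, another score for states, or larger values of `max_vars` and `max_conj` cannot remove it. Moderate randomization does not help either. The proofs of (a) and (b) allow every split to fall short of the best gain by a factor $b\ge s^{1/(44r^3)}$. By Proposition 1, the statistical obstacle in the noise-free case disappears if the order of the splits is optimized as well.

The result has several limitations. It is asymptotic, and its constants are too large to say anything about studies of realistic size. The predictors are pairwise almost uncorrelated, but they are not independent. For binary outcomes, we bound only the model size and not the required sample size. Ensembles and regression models in the leaves are not covered. Finally, we have no matching upper bound. In particular, we do not know whether $p^{O(\log(1/\varepsilon))}$ leaves always suffice for rule lists of two-variable terms.

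## 5 Conclusion

A well-chosen set of conjunctions makes greedy splitting as economical as any conventional decision tree. It does not make greedy splitting polynomially competitive with trees that split on conjunctions. The consistency of logicDT therefore cannot be improved to a distribution-free polynomial bound on the sample size or the model size, even for lists of two-way interactions.

## Appendix 1: Properties of the data-generating model

Put $K=s^k$, $w=r+\lceil br\ln S\rceil$ and $\eta=2(w/S)^r$. Since $r\ge5$ and $b\ge32(128r^5)^{2r}$, we have

$$2N\le b^{11r},\quad S\le s\le S^2,\quad K\le S^{r-1},\quad w\ln(160s)\le b^2,\quad K\eta\le 2b^{2r}/S .\tag{5}$$

The fourth statement follows from $w\le44br^4\ln b$ and $\ln(160s)\le66r^3\ln b$, because $2904r^7$ and $(\ln b)^2$ are both at most $\sqrt b$.

A term *involves* a rule if it has a literal from that rule's pair. It *contains* the rule if it has both unnegated literals. A term is *wide* if it involves at least $w$ rules.

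A *test* on $\mathcal P_l$ prescribes the values of a polynomial at $l-1$ positions. A *test list* returns the digit attached to the first test that is passed, or a default digit.

**Lemma 1** (Digit functions) *For each $1\le l\le r$, there is a function $h_l:\mathcal P_l\to\{0,\dots,B-1\}$ that agrees with every test list on at most a fraction $2/B$ of $\mathcal P_l$.*

*Proof* There are at most $\tau=(N\Phi)^{l-1}$ tests. Repeated tests are redundant, so test lists compute at most $(\tau B)^{2\tau}$ functions. Choose $h_l$ uniformly at random. By the Chernoff bound, it agrees with a fixed function on more than a fraction $2/B$ with probability at most $\exp(-\Phi^l/(3B))$. A union bound succeeds if $\Phi>6BN^{l-1}\ln(\tau B)$. Since $6B\le b$ and $\ln(\tau B)\le\ln S\le b$, the right-hand side is at most $b^{2+11r(r-1)}<\Phi$. □

Call a distribution $Q$ of $(\boldsymbol X,Y)$ *admissible* if $\boldsymbol X$ lies in the support of $P$, and either $|Y-\mu(\boldsymbol X)|\le\gamma/4$ always, or $Y$ is always the unit vector of the class $\kappa(\boldsymbol X)$. In both cases, the total variance of $Y$ is less than one. Statements about digits on a set refer to its intersection with the support of $P$.

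**Lemma 2** (Separation of means) *Let $Q$ be admissible, let $Q(A)>0$, and let $d_1,\dots,d_l$ be constant on $A$, where $0\le l<r$. There is a digit $\beta(A)$ with the following property. If $E\subseteq A$, $Q(E)>0$, and $d_{l+1}$ is constant on $E$ and differs from $\beta(A)$, then $\|\bar Y_E-\bar Y_A\|\ge\gamma/4$.*

*Proof* For each digit $d$, we give a convex set that contains all outcomes in $A$ with $d_{l+1}=d$.

In the continuous case, (3) places $\mu$ in the interval $y_0+(2B)^{-(l+1)}[2d,2d+1]$, where $y_0$ is constant on $A$. Enlarge this interval by $\gamma/4$ at both ends. In the categorical case, take the face of the probability simplex spanned by the classes with $d_{l+1}=d$. Different faces have disjoint supports, so their distance is at least $(2D)^{-1/2}\ge\gamma$.

In both cases, the $B$ sets have mutual distance at least $\gamma/2$. At most one of them is closer than $\gamma/4$ to $\bar Y_A$. Let $\beta(A)$ be its digit, or zero if there is none. □

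**Lemma 3** (Rare terms) *Fix a term $C$. Consider the event that $C$ is wide or involves at least $r$ rules of $Z_0$, and that $\boldsymbol X(H)\in C$ for some $H\subseteq Z_0$. This event has probability at most $\eta$. In particular, $P(C)\le\eta$ for wide $C$.*

*Proof* Because of the tags, $r$ given rules all lie in $Z_0$ with probability at most $S^{-r}$. Thus, among at most $w$ given rules, at least $r$ lie in $Z_0$ with probability at most $(w/S)^r$. This proves the claim if $C$ is not wide.

Otherwise, fix $w$ involved rules. Except with probability $(w/S)^r$, at least $w-r$ of them lie outside $Z_0$, and their masks must satisfy the literals of $C$. Each mask does so independently with probability at most $1-1/b$, and $(1-1/b)^{w-r}\le S^{-r}$. □

A set has *complexity* $\ell$ if it is a union of leaves of a logic decision tree with $\ell$ inner nodes. Empty nodes are allowed here.

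**Lemma 4** (From the sample to the population) *Let $Q$ be the empirical distribution of $n$ observations. With probability at least $1-1/s$, every set $U$ of any complexity $\ell$ satisfies*

$$P(U)\le2Q(U)+\ell\,(5\eta+8b^2/n).$$

*Proof* The case $\ell=0$ is trivial. For a fixed set $U$ and $x>0$, the Chernoff bounds show that each of the inequalities

$$P(U)\le2Q(U)+2x/n,\qquad Q(U)\le2P(U)+x/n$$

fails with probability at most $e^{-x}$.

At most $(10s)^w$ terms involve at most $w$ rules, including one identically false term. Counting tree shapes and subsets of leaves, these terms generate at most $(16(10s)^w)^\ell\le e^{\ell b^2}$ sets of complexity $\ell$. Apply the first inequality to all these sets with $x=2\ell b^2$. Apply the second, with $x=2b^2$, to all terms that involve exactly $w$ rules. The total failure probability is at most $3e^{-b^2}\le1/s$.

Suppose that none of these inequalities fails. A wide term $C$ implies a term that involves exactly $w$ rules, so Lemma 3 gives $Q(C)\le2\eta+2b^2/n$. Given $U$, replace each wide term in its tree by the false term. The resulting set $U'$ differs from $U$ only within the replaced terms. Hence,

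$$P(U)\le\ell\eta+2Q(U')+4\ell b^2/n,\qquad Q(U')\le Q(U)+\ell(2\eta+2b^2/n),$$

and the claim follows. □

## Appendix 2: Lower bound proof

Fix a logic decision tree $T$ with $L\le K$ leaves and no empty nodes. Until the proof of Theorem 1, the tree is not random, and probabilities refer to a fresh seed and index.

For a node $A$, let $C_A$ be the conjunction of all terms answered positively on the path to $A$. Let $R(A)$ be the set of rules that $C_A$ contains. Order the leaves so that positive subtrees precede negative ones. Then, in $T$ and in every pruning of $T$,

$$\text{the leaf of $\boldsymbol x$ is the first leaf $A$ with $\boldsymbol x\in C_A$.}\tag{6}$$

Indeed, every earlier leaf requires a term that $\boldsymbol x$ answered negatively.

We first show that incomplete pairs of literals almost never meet the selected rules. Call a seed *regular* if the following two statements hold for all nodes $A$.

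- **(R1)** If $\boldsymbol X(Z_a)\in A$ for some $a$, then $|R(A)|<r$, and $C_A$ involves no rule of $Z_0\setminus R(A)$.
- **(R2)** If $H\subseteq Z_0$, $|H|<r$ and $\boldsymbol X(H)\in A$, then $C_A$ involves no rule of $Z_0\setminus H$.

**Lemma 5** (Regular seeds) *A seed is regular with probability at least $1-1/b$.*

*Proof* Let $\mathcal E_1$ be the union of the events of Lemma 3 over all terms $C_A$. It has probability at most $2K\eta$.

Let $\mathcal E_2$ be the event that, for some $H\subseteq Z_0$ with $|H|<r$, the leaf $A$ of $\boldsymbol X(H)$ has a term $C_A$ that is not wide and involves a rule of $Z_0\setminus H$. There are at most $N^r$ choices for the positions of $H$. Fix one, and condition on the polynomials, the masks, and the tags at these positions. This determines $H$ and $A$. Each involved rule outside $H$ then lies in $Z_0$ with probability at most $1/S$. Thus, $\mathcal E_2$ has probability at most $N^rw/S$. Outside $\mathcal E=\mathcal E_1\cup\mathcal E_2$, (R2) holds.

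Now suppose that a seed outside $\mathcal E_1$ violates (R1) for $a$ and $A$. Then $C_A$ involves fewer than $r$ rules of $Z_0$, among them some $j\notin R(A)$. Let $H$ consist of the involved rules in $Z_a\setminus\{j\}$. If $j\in Z_a$, then $C_A$ has exactly one literal from pair $j$, and it is unnegated. In this case, change $\omega_j$ so that it satisfies this literal. If $j\notin Z_a$, change nothing.

Let $\boldsymbol x'$ be the point $\boldsymbol X(H)$ for the modified seed. It satisfies $C_A$ and differs from $\boldsymbol X(Z_a)$ only at rules in $Z_a\setminus H$. If $\boldsymbol x'$ reaches $A$, then $j$ witnesses a violation of (R2). Otherwise, $\boldsymbol x'$ leaves the path to $A$, and it does so through a positive answer, since it satisfies $C_A$. The term at that node distinguishes $\boldsymbol x'$ from $\boldsymbol X(Z_a)$, so it involves a rule of $Z_a\setminus H$. Again, (R2) is violated. Hence, the modified seed lies in $\mathcal E$.

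The modification changes at most one mask, belonging to a rule of $Z_0$. So each modified seed arises from at most $2N+1\le3N$ seeds, each at most $b$ times as probable. By (5), irregular seeds have probability at most

$$(1+3Nb)\Big(2K\eta+\frac{N^rw}{S}\Big)\le\frac{2b^{11r+1}\big(4b^{2r}+b^{11r^2+2}\big)}{b^{22r^3}}\le\frac1b .\qquad\square$$

**Lemma 6** (Chains) *For a regular seed, the following holds in every pruning of $T$.*

*(i) If $\boldsymbol X(Z_a)\in A$ and $a'\le a$, then $\boldsymbol X(Z_{a'})\in C_A$.*

*(ii) The positions $a$ for which $\boldsymbol X(Z_a)$ lies in a given leaf form an interval.*

*(iii) The leaf of $\boldsymbol X(Z_a)$ is the first leaf $A$ with $|R(A)|<r$, $R(A)\subseteq Z_a$ and $\boldsymbol X(R(A))\in C_A$.*

*Proof* In (i), we have $R(A)\subseteq Z_a$. The two points differ only at rules in $Z_{a'}\setminus Z_a$, which $C_A$ does not involve by (R1). By (i) and (6), the rank of the leaf of $\boldsymbol X(Z_a)$ is nondecreasing in $a$. This gives (ii).

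For (iii), the actual leaf meets the three conditions by (R1). Let $A'$ be any leaf that meets them. By (6), the leaf $A''$ of $\boldsymbol X(R(A'))$ comes no later than $A'$. By (R2), $C_{A''}$ involves no rule of $Z_0\setminus R(A')$, so $\boldsymbol X(Z_a)\in C_{A''}$. Hence, the leaf of $\boldsymbol X(Z_a)$ comes no later than $A''$. □

The next lemma concerns $\boldsymbol X(Z_{iD})$ instead of $\boldsymbol x_i$, because its first position does not depend on the polynomials.

**Lemma 7** (The next digit cannot be guessed) *Fix a pruning of $T$ and a digit $\beta(A)$ for each of its leaves. Let $A$ be the leaf of $\boldsymbol X(Z_{iD})$ and $l=|R(A)|$. The probability that the seed is regular and $h_{l+1}(f_{l+1})=\beta(A)$ is at most $2r/B$.*

*Proof* Fix $l<r$. Condition on $i$, the masks, the tags, and all polynomials except $f_{l+1}$. List, in order, the leaves $A$ with $|R(A)|=l$ and $\boldsymbol X(R(A))\in C_A$. This list does not depend on $f_{l+1}$.

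For each listed leaf, the condition $R(A)\subseteq Z_{iD}$ is either impossible or a test on $f_{l+1}$. Drop the impossible ones and attach the digits $\beta(A)$ to the others. This defines a test list. If the seed is regular and the actual leaf has $l$ rules, Lemma 6(iii) shows that the list returns the digit of that leaf. By Lemma 1, the list agrees with $h_{l+1}(f_{l+1})$ with probability at most $2/B$. Summing over $l$ proves the claim. □

We now use greediness. Let $Q$ be admissible and give positive probability to every node of $T$. Assume the following two conditions.

- **(G1)** $G(A,F)\le b\,G(A,F_A)+1/K$ whenever $F$ is used at $A$ or below it.
- **(G2)** $P(U)\le2Q(U)+9b^2\ell/L$ for every set $U$ of any complexity $\ell$.

Let $m\ge1$ be the smallest integer with $L\le b^{3m+3}$. By (5), $m\le8r^4$. For $0\le t<m$, let $T_t$ be the pruning of $T$ that stops at every node whose split has gain less than $b^{-3t}$. Put $T_m=T$. These trees are nested.

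The gains of all splits sum to at most the total variance of $Y$, which is less than one. Hence, for $t<m$, the tree $T_t$ has at most $b^{3t}$ leaves, and $T_{t+1}$ has at most $b^{3t+6}$ leaves. In particular, $T_0$ consists of the root.

Fix $t<m$ and a leaf $A$ of $T_t$ with $l=|R(A)|<r$. By (4), Lemma 2 provides a digit $\beta(A)$. (For all other leaves, put $\beta(A)=0$.) Let $A'$ be a leaf of $T_{t+1}$ below $A$. Suppose that some term answered positively on the path from $A$ to $A'$ contains a rule outside $R(A)$. Fix one such term $F$, and set

$$E(A')=A\cap F\supseteq A' .$$

By (4), $d_{l+1}$ is constant on $E(A')$. Call $A'$ *exposed* if this constant differs from $\beta(A)$. Let $\nu_t(\boldsymbol x)$ be the number of exposed leaves $A'$ of $T_{t+1}$ with $\boldsymbol x\in E(A')$.

**Lemma 8** (Bounded overlap) *Under (G1) and (G2), $P(\nu_t\ge b^9)\le40/b$ for all $t<m$.*

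*Proof* If $m=1$, then $\nu_0\le L\le b^6$. So let $m\ge2$, in which case $b^{3t+3}\le b^{3m}<L$.

Let $A'$ be exposed, with $A$ and $F$ as above. The node $A$ is a leaf of $T_t$ but not of $T$, so $G(A,F_A)<b^{-3t}$. By Lemma 2 and (G1),

$$Q(E(A'))\,\frac{\gamma^2}{16}\le G(A,F)\le b^{1-3t}+\frac1K\le2b^{1-3t}.$$

Since $b\ge32\gamma^{-2}$, this gives $Q(E(A'))\le b^{2-3t}$.

Select each exposed leaf independently with probability $b^{-9}$, and let $U$ be the union of the selected sets $E(A')$. Taking expectations over this selection,

$$\mathbb E\,Q(U)\le b^{-9}\,b^{3t+6}\,b^{2-3t}=\frac1b,\qquad \mathbb E\,P(U)\ge\frac12\,P(\nu_t\ge b^9).$$

To describe $U$ by a tree, append to each leaf of $T_t$ a list of its selected terms. The resulting complexity $\ell$ satisfies $\mathbb E\,\ell\le b^{3t}+b^{3t-3}\le2L/b^3$. Averaging (G2) yields $\frac12P(\nu_t\ge b^9)\le2/b+18/b$. □

**Lemma 9** (Twins are not separated) *Under (G1) and (G2), $\boldsymbol x_i$ and its twin lie in the same leaf of $T$ with probability at least $1/2$.*

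*Proof* Fix a regular seed. For $t<m$, let $A$ be the leaf of $\boldsymbol x_i$ in $T_t$. The index $i$ has a *digit failure* at stage $t$ if $d_{|R(A)|+1}=\beta(A)$. It has an *overlap failure* at stage $t$ if $\nu_t(\boldsymbol x_i)\ge b^9$. For $t\le m$, let $\mathcal A_t$ be the set of leaves of $T_t$ that contain some $\boldsymbol x_i$ whose index has no failure before stage $t$.

*Step 1: Each $\mathcal A_t$ has at most $M/b$ elements.* Every member of $\mathcal A_{t+1}$ equals or descends from a member $A$ of $\mathcal A_t$. Call it a successor of $A$.

At most one successor $A'$ has $R(A')=R(A)$. Indeed, two chain points in $A$ differ only at rules of $Z_0\setminus R(A)$. If they lie in successors $A'$ and $A''$ of this kind, (R1) shows that both points satisfy both $C_{A'}$ and $C_{A''}$. By (6), $A'=A''$.

Next, let $A'$ be a successor with $R(A')\ne R(A)$. Consider the first node on the path from $A$ to $A'$ whose conjunction contains a rule $j\notin R(A)$. We have $j\in Z_0$, so by (R1), the conjunction of its parent does not involve $j$. The splitting term of the parent therefore contains $j$, and $E(A')$ is defined. Since $A'$ contains a chain point without a digit failure at stage $t$, it is exposed.

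From each successor with a larger rule set, choose a chain point without a failure up to and including stage $t$. Let $\boldsymbol x$ be the chosen point with the smallest index. It lies in $A$ and, by Lemma 6(i), in $C_{A'}$ for each of these successors $A'$. Hence, it lies in all the sets $E(A')$. The number of these successors is therefore at most $\nu_t(\boldsymbol x)<b^9$.

By (R1), the rule set grows fewer than $r$ times along any sequence of successors. Consequently,

$$|\mathcal A_t|\le\sum_{l<r}\binom tl b^{9l}\le(mb^9)^r\le b^{10r}=M/b .$$

*Step 2: Failures are rare.* We now average over the seed and the index, counting only regular seeds. By Lemma 8, an overlap failure at stage $t$ has probability at most $40/b$.

Suppose that $i$ has a digit failure at stage $t$ and no earlier failure. Then its leaf $A$ belongs to $\mathcal A_t$. By Step 1, at most a fraction $1/b$ of all indices are the smallest index in such a leaf. For every other such index, Lemma 6(ii) gives $\boldsymbol x_{i-1}\in A$. Since $(i-1)D+v<iD\le iD+v$, it also gives $\boldsymbol X(Z_{iD})\in A$. The event of Lemma 7 then occurs for $T_t$.

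Thus, the probability that the seed is regular and the index has some failure is at most $m(41/b+2r/B)$.

*Step 3: Conclusion.* An index without failures lies in a leaf from $\mathcal A_m$. By Lemma 6(ii), the indices in this leaf form an interval. Unless the index is an endpoint of that interval, its twin lies in the same leaf. There are at most $2M/b$ such endpoints. Together with Lemma 5, the probability in question is at least

$$1-\frac1b-m\Big(\frac{41}b+\frac{2r}B\Big)-\frac2b\ \ge\ \frac34-\frac{41m+3}b\ \ge\ \frac12,$$

where we used $m\le8r^4$ and $B=64r^5$. □

**Proof of Theorem 1** Twins have different classes, and their values of $\mu$ differ by $\gamma$. If they share a leaf, their average squared error is at least $\gamma^2/4$, and at least one of them is misclassified. Whenever Lemma 9 applies, $T$ therefore has mean squared error at least $\gamma^2/8$ or, in the categorical case, misclassification rate at least $1/4$. Choose $c$ so large that $\varepsilon_k\le\gamma^2/8$ and $2D\le k^{ck}$ for all $k\ge2$. It remains to verify (G1) and (G2).

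*Parts (a) and (b).* Let $Q$ be the empirical distribution. It is admissible and gives positive probability to all nodes of every logicDT model. Condition (G1) follows from (1). A model with at most $K$ leaves has $L\le\min(n,K)$, and $5\eta\le1/K$ by (5). Thus, on the event of Lemma 4, (G2) holds for all these models simultaneously.

*Part (c).* Let $Q$ be the law of $(\boldsymbol X,\mu(\boldsymbol X))$ under $P$. It is admissible, it almost surely gives positive probability to all nodes, and (G2) is trivial.

Put $\delta=1/(18K)$. There are at most $(2\cdot3^{2s})^K\le e^{4sK}$ sets $E$ that are intersections of at most $K$ satisfiable terms or their complements. By Hoeffding's inequality, the empirical versions of $P(E)$ and $\mathbb P(\boldsymbol X\in E,Y=1)$ are within $\delta$ of the true values for all these sets, except with probability at most $4e^{4sK-2n\delta^2}$. Since $n\ge s^2K^3$, this is at most $1/s$.

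The gain under $Q$ can be written as

$$G(A,F)=\psi(A\cap F)+\psi(A\setminus F)-\psi(A),\qquad \psi(E)=\frac{\mathbb P(\boldsymbol X\in E,\,Y=1)^2}{P(E)},$$

with $0/0=0$. The empirical gain has the same form. On $0\le x\le y$, the partial derivatives of $x^2/y$ are bounded in absolute value by 2 and 1. Hence, the two gains differ by at most $9\delta$. Now (1) gives $G(A,F)\le G(A,F_A)+1/K$, which implies (G1).

*Parameters.* Each power of two $b\ge32\gamma^{-2}$ gives a different value of $s$, with $22r^3\ln b\le\ln s\le44r^3\ln b$. For the smallest one, $k\ln k\le\ln b=O(k\ln k)$. This gives the stated range of $\ln s$.

Finally, each predictor is at least its mask bit and equals it except with probability at most $1/S$. Two mask bits have covariance $0$ or $-b^{-2}$. Thus, two predictors have absolute covariance at most $b^{-2}+2/S$, and each has variance at least $1/(2b)$. Their absolute correlation is at most $3/b\le s^{-1/(88r^3)}$. Enlarging $c$ if necessary completes the proof. □

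## Appendix 3: Proof of the easy cases

**Proof of Proposition 1** Let $\mathcal H$ be a finite class of models. By a union bound, with probability at least $1-\delta$, every member that reproduces the training data predicts wrongly with probability at most $\ln(|\mathcal H|/\delta)/n$ (Blumer et al., 1987). We let leaves without observations predict one of the $V$ values.

(a) The minimal training error is zero, and there are $(pV)^{O(s)}$ trees of the stated form with these values. Rivest's algorithm repeatedly selects a term with at most two literals that covers some remaining observations, all with the same outcome, and removes them. The first rule of $\varphi$ that covers a remaining observation always qualifies. If there is none, the empty term qualifies. The result is one of $(pV)^{O(p^2)}$ lists and reproduces the data.

(b) The $\ell$ terms partition the input space, and $\varphi$ is constant on each. Take `nodesize` $=1$, and split whenever the gain is positive. If the observed outcomes in a node are not constant, some term has a mean different from the node mean, so the node is split. Each split separates one term. The result reproduces the data, has at most $\ell$ leaves, and is one of $(\ell V)^{O(\ell)}$ lists. □
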